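\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\llog}{llog}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax Regret and Query Complexity of Time-Varying\\
Gaussian Process Optimization under Uncertainty Injection}
\author{Claude}
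\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncertainty injection models a time-varying objective by adding to an observation of age $j$ a noise of variance proportional to $j^\alpha$. For the squared exponential kernel, Mauduit, Berthier and Simonetto obtain regret $\tilde{\mathcal O}(T^{(1+3\tilde\alpha)/2})$ with $\tilde{\mathcal O}(T^{1-\tilde\alpha/\alpha})$ additional queries, where $0<\tilde\alpha<1/3$. Under the same hypotheses, we obtain regret $\tilde{\mathcal O}(\sqrt T)$ for every $\alpha$, with no additional query and no knowledge of $\alpha$. The reason is that their independence assumption forces the objective to stop moving. We therefore weaken it to a joint sub-Gaussian condition, under which the objective can move forever, and show that the same algorithm is minimax optimal up to a constant factor for every $\alpha>0$. The optimal regret is of order $T^{(1+\alpha)/2}\sqrt{\log\log T}$ for $0<\alpha<1$, of order $T\sqrt{\log\log\log T/\log T}$ for $\alpha=1$, and linear for $\alpha>1$. No number of queries made after acting improves these rates. We also determine, up to logarithmic factors, the trade-off between regret and queries when queries may precede the action, and when only the heteroscedastic regression model is assumed. In both cases, sublinear regret is attainable if and only if $\alpha\le1$ or the average number of queries per round tends to infinity.
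\end{abstract}

\section{Introduction}

A learner who optimizes an unknown function from noisy evaluations relies on its past measurements. When the function is fixed and smooth, these measurements accumulate, and Gaussian Process (GP) bandit algorithms have vanishing average regret \citep{srinivas}. When the function changes, each measurement loses value as it ages. Whether the optimum can still be tracked depends on how this loss compares with the arrival of new data.

Uncertainty injection describes the loss by one exponent: an observation made $j$ rounds ago is treated as an observation of the present function with noise variance $\sigma^2(1+j^\alpha)$. \citet{mbs} give a sublinear regret bound for GP-UCB in this model when $\alpha<1/3$. For larger $\alpha$ they refresh old observations through additional queries to an expert. They leave open how many such queries are needed, and what can be achieved with few or no queries when $1/3\le\alpha\le1$.

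In this work, we answer both questions. The answers are governed by
\begin{equation}\label{eq:H}
H_T=\sum_{j=1}^T j^{-\alpha},
\end{equation}
which is, up to a factor two, the number of fresh observations that a history of length $T$ is worth. It is of order $T^{1-\alpha}$, $\log T$ or $1$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

\subsection{Related work}

For a fixed function of bounded norm in the Reproducing Kernel Hilbert Space (RKHS) of the squared exponential (SE) kernel, the minimax regret is $\sqrt T$ up to logarithmic factors \citep{srinivas,scarlett}. These factors were sharpened by \citet{iwazakisphere} on the sphere and by \citet{ma} on the cube, where the known upper and lower bounds are of order $\sqrt{T\log^{d+1}T/(\log\log T)^d}$ and $\sqrt{T\log^{d}T/(\log\log T)^d}$.

Time-varying objectives have mostly been studied in two models. Under the Markov model of \citet{bogunovic}, the regret is linear and the question is its slope; see \citet{mandl} for recent bounds. Under a budget $V_T$ on the total variation in supremum norm, the regret for the SE kernel is $\tilde{\mathcal O}(V_T^{1/3}T^{2/3}+\sqrt T)$, which is optimal up to logarithms \citep{hong,iwazakitakeno}.

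Uncertainty injection was used for Bayesian optimization by \citet{brunzema}. \citet{sparq} combined it with $\mathcal O(\log^d t)$ expert queries in every round to obtain regret $\tilde{\mathcal O}(\sqrt T)$. The closest work to ours is \citet{mbs}, whose setting we adopt. Their main result, Theorem~15, states that for $0<\tilde\alpha<1/3$ the algorithm W-SparQ-GP-UCB, given an upper bound on $\alpha$, satisfies with high probability
\begin{equation}\label{eq:source}
R_T=\mathcal O\big(T^{(1+3\tilde\alpha)/2}\log^{d+1}T\big)
\quad\text{with}\quad
N_T=\mathcal O\big(T^{1-\tilde\alpha/\alpha}\log^dT\big)\ \text{additional queries.}
\end{equation}
We know of no later improvement. Their lower bounds are discussed at the end of Section~\ref{sec:lower}.

Our algorithm is assembled from known parts: exponential weights for linear bandits with design-based exploration \citep{bubeck}, the optimistic bias of \citet{bartlett}, and the fixed-share update \citep{herbster,auer}. The combination of fixed share with linear bandits is discussed by \citet{luo}. Exponential weights were brought to kernel bandits by \citet{chatterji} and \citet{takemori}, and nearly optimal expected regret against a fixed action was obtained by \citet{iwazakiadv} and \citet{zhang}. We need a high-probability version, valid on all intervals and with Gaussian noise, and prove it in full. The new element is the analysis of the temporal model, which shows that such a guarantee yields the optimal dynamic regret.

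\subsection{Contributions}

\begin{enumerate}
\item \textbf{No additional queries.} Under the hypotheses of \eqref{eq:source}, an online algorithm that does not know $\alpha$ has regret $\mathcal O(\sqrt{T\log^{d+1}T/(\log\log T)^d})$ with $N_T=0$ (Theorem~\ref{thm:main}(i)). This rests on the observation that those hypotheses imply $f_t=f_3$ for all $t\ge3$ (Proposition~\ref{prop:rigid}).
\item \textbf{Exact rates under a weaker assumption.} We replace independence by one of its consequences, which allows lasting variations. The same algorithm then has regret of order $T\sqrt{\log\log H_T/H_T}$ for $0<\alpha\le1$ (Theorem~\ref{thm:main}(ii)). This is optimal up to a constant factor, even among algorithms with unlimited expert queries (Theorem~\ref{thm:lower}). The threshold for no-regret is $\alpha=1$, and it is included.
\item \textbf{The value of queries.} We study two settings in which queries do help, and find the minimax regret for every budget, up to logarithmic factors (Theorems~\ref{thm:ahead} and~\ref{thm:regression}). The second is the regression model in which \citet{mbs} carry out their calculations. There GP-UCB itself is no-regret for all $\alpha\le1$.
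\end{enumerate}

Table~\ref{tab:results} collects the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.45}
\caption{Minimax expected regret over $T$ rounds with $N$ additional queries. In the last two rows, $\tilde\Theta$ hides only logarithms of the quantity under the square root.}
\label{tab:results}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Temporal model} & \textbf{Regime} & \textbf{Queries} & \textbf{Regret}\\ \hline
Independent (Assumption~\ref{as:indep}) & $\alpha\ge0$ & $0\le N\le T$ & $\tilde\Theta(\sqrt T)$\\ \hline
Joint (Assumption~\ref{as:joint}) & $0<\alpha<1$ & any $N\ge0$ & $\Theta\big(T^{(1+\alpha)/2}\sqrt{\log\log T}\big)$\\
 & $\alpha=1$ & any $N\ge0$ & $\Theta\big(T\sqrt{\log\log\log T/\log T}\big)$\\
 & $\alpha>1$ & any $N\ge0$ & $\Theta(T)$\\ \hline
Joint, queries before acting & $\alpha>0$ & any $N\ge0$ & $\tilde\Theta\big(T/\sqrt{H_T+N/T}\big)$\\ \hline
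Regression model (Definition~\ref{def:regression}) & $\alpha\ge0$ & any $N\ge0$ & $\tilde\Theta\big(T/\sqrt{(1+N/T)H_T}\big)+\mathcal O(1)$\\ \hline
\end{tabular}
\end{table}

\section{Problem setting}

\subsection{Regularity assumptions on the objective}

Let $\Dset\subset[-\rho,\rho]^d$ be compact and convex. We assume that it has nonempty interior, which matters only for the lower bounds. In round $t=1,2,\dots$ the learner chooses $x_t\in\Dset$ and observes
\[
y_t=f_t(x_t)+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,\sigma^2)\ \text{i.i.d.}
\]
The random process $(f_t)_{t\ge1}$ is independent of the noise and of the learner's internal randomness. With $x_t^*$ a maximizer of $f_t$, the dynamic regret is
\[
R_T=\sum_{t=1}^Tr_t,\qquad r_t=f_t(x_t^*)-f_t(x_t).
\]
An \emph{additional query} in round $t$ is a further noisy evaluation of $f_t$ that incurs no regret. As in W-SparQ-GP-UCB, it is made after $x_t$ is chosen, unless we say otherwise.

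A variable $X$ is \emph{sub-Gaussian with proxy $\tau^2$} if $\E e^{\lambda X}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$; it is then centered. The letters $c,C$ denote positive constants that depend only on $\Dset$, the kernel, $\sigma$, and the parameters $B,\alpha$ below. For $z\ge1$ we write
\[
\llog z=\log\log(z+e^e),\qquad
D(z)=\Big(\frac{\log(z+e^e)}{\llog z}\Big)^{d},\qquad
\Gamma(z)=D(z)\log(z+e^e).
\]
These three functions are nondecreasing and at least $1$. Both $\llog(z)/z$ and $H_T/T$ are nonincreasing.

\paragraph{Spatial regularity.}
Let $\Hk$ be the RKHS on $\Dset$ of $k(x,x')=M_k^2\exp(-\|x-x'\|_2^2/2l^2)$, and let $\varphi(x)=k(x,\cdot)$.

\begin{assumption}[Spatial regularity]\label{as:space}
Almost surely, $\|f_t\|_{\Hk}\le B$ for all $t$.
\end{assumption}

Put $F=BM_k$. Then $\|f_t\|_\infty\le F$. Moreover $f_t$ is $(F/l)$-Lipschitz, since $\|\varphi(x)-\varphi(x')\|_{\Hk}\le M_k\|x-x'\|_2/l$.

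\paragraph{Temporal regularity.}
Fix $\alpha\ge0$ and write $v_{s,t}=f_s-f_t$. The temporal hypothesis of \citet{mbs} is the following.

\begin{assumption}[Independent injection]\label{as:indep}
For all $x\in\Dset$ and all $t$, the variables $(v_{s,t}(x))_{s<t}$ are independent, and $v_{s,t}(x)$ is sub-Gaussian with proxy $\sigma^2(t-s)^\alpha$.
\end{assumption}

They call $\sigma^2(t-s)^\alpha$ a variance and then use it as a proxy. It has to be read as a proxy, because $|v_{s,t}(x)|\le2F$. Even so, the assumption is much stronger than it appears.

\begin{proposition}[Rigidity]\label{prop:rigid}
Under Assumptions~\ref{as:space} and~\ref{as:indep}, almost surely $f_t=f_3$ for all $t\ge3$.
\end{proposition}

\begin{proof}
Fix $x$ and let $\Delta_{s,t}=\E v_{s,t}(x)^2$. For $r<s<t$, the variable $v_{r,s}(x)=v_{r,t}(x)-v_{s,t}(x)$ is a difference of independent centered variables, so $\Delta_{r,s}=\Delta_{r,t}+\Delta_{s,t}$. For $t>3$ this gives
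\[
\Delta_{1,2}=\Delta_{1,3}+\Delta_{2,3}=\Delta_{1,t}+\Delta_{2,t}+2\Delta_{3,t}=\Delta_{1,2}+2\Delta_{3,t}.
\]
Thus $f_t(x)=f_3(x)$ almost surely. Apply this on a countable dense subset of $\Dset$ and use continuity.
\end{proof}

Independence cannot simply be deleted. If $f_t=\zeta_tg$, with independent uniform signs $\zeta_t$ and a small nonconstant $g$, every $v_{s,t}(x)$ has the required proxy, yet every algorithm has linear regret. The purpose of independence is to make weighted averages of past errors concentrate. We keep exactly this property.

\begin{assumption}[Joint injection]\label{as:joint}
For all $x\in\Dset$, all $t$ and all $a\in\R^{t-1}$, the variable $\sum_{s<t}a_sv_{s,t}(x)$ is sub-Gaussian with proxy $\sigma^2\sum_{s<t}a_s^2(t-s)^\alpha$.
\end{assumption}

Assumption~\ref{as:indep} implies Assumption~\ref{as:joint} with the same $\sigma$ and $\alpha$. The converse fails, as the next examples show.

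\begin{example}[Unpredictable fluctuations]\label{ex:indep}
Let the $f_t$ be independent, with every $f_t(x)$ sub-Gaussian with proxy $\sigma^2/(2H_t)$. Then $\sum_{s<t}a_sv_{s,t}(x)$ has proxy
\[
\frac{\sigma^2}{2}\sum_{s<t}a_s^2+\frac{\sigma^2}{2H_t}\Big(\sum_{s<t}a_s\Big)^2\le\sigma^2\sum_{s<t}a_s^2(t-s)^\alpha,
\]
by the Cauchy--Schwarz inequality. So Assumption~\ref{as:joint} holds.
\end{example}

\begin{example}[Drift that never settles]
Let $\alpha=1$ and $f_t=\zeta\sin(\log t)\,g$, with one uniform sign $\zeta$ and $\|g\|_\infty^2\le\sigma^2/3$. As the integrand below is decreasing,
\[
\sum_{s<t}\frac{(\sin\log s-\sin\log t)^2}{t-s}\le\sum_{s<t}\frac{\log^2(s/t)}{t-s}\le\int_0^1\frac{\log^2u}{1-u}\,du<3 .
\]
Assumption~\ref{as:joint} follows from the Cauchy--Schwarz inequality. The objective oscillates between $g$ and $-g$ forever.
\end{example}

\paragraph{Relation to the variation budget.}
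For $\alpha<1$, Example~\ref{ex:indep} includes processes with $\sum_{t<T}\|f_{t+1}-f_t\|_\infty$ of order $T^{(1+\alpha)/2}$. On these, the bound $V_T^{1/3}T^{2/3}$ is $T^{(5+\alpha)/6}$, which exceeds our rate by a power of $T$.

\subsection{Bounds on the drift}

Assumption~\ref{as:joint} concerns one point at a time, whereas the regret involves a maximum over $\Dset$. The next lemma connects the two. Part~(b) uses the construction of norming sets from Fekete points of \citet{bloom}, and part~(c) is the truncation argument of \citet{vakili}.

\begin{lemma}[Finite-dimensional approximation]\label{lem:approx}
For every $z\ge1$ there are a linear space $V_z$ of functions on $\Dset$ and a set $Z_z\subset\Dset$, with $\dim V_z\le CD(z)$ and $|Z_z|\le CD(z)^2$, such that the following hold.
\begin{enumerate}
\item[(a)] For each $g\in\Hk$, some $h\in V_z$ satisfies $\|g-h\|_\infty\le M_k\|g\|_{\Hk}/z$.
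\item[(b)] For each $g\in\Hk$, $\|g\|_\infty\le3^d\max_{Z_z}|g|+C\|g\|_{\Hk}/z$.
\item[(c)] For finitely many $u_i\in\Dset$ and $c_i\ge0$ with $\sum_ic_i\le z$,
\[
\log\det\Big(I+\sigma^{-2}\sum_ic_i\,\varphi(u_i)\otimes\varphi(u_i)\Big)\le C\Gamma(z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w(x)=\exp(-\|x\|_2^2/2l^2)$ and, for a multi-index $\nu$,
\begin{equation}\label{eq:basis}
e_\nu(x)=M_k\,w(x)\,\frac{x^\nu}{l^{|\nu|}\sqrt{\nu!}}.
\end{equation}
Expanding $\exp(\langle x,x'\rangle/l^2)$ gives $k(x,x')=\sum_\nu e_\nu(x)e_\nu(x')$. Hence $\Hk$ consists of the sums $g=\sum_\nu\theta_\nu e_\nu$ with $\theta$ square summable, and $\|g\|_{\Hk}$ is the least value of $\|\theta\|_2$. Let $m\ge2$ be the least integer with $(d\rho^2/l^2)^m/m!\le z^{-2}$. Since $m!\ge(m/e)^m$, we have $m^d\le CD(z)$. With $a=\|x\|_2^2/l^2$,
\begin{equation}\label{eq:tail}
\sum_{|\nu|\ge m}e_\nu(x)^2=M_k^2e^{-a}\sum_{j\ge m}\frac{a^j}{j!}\le M_k^2\frac{a^m}{m!}\le\frac{M_k^2}{z^2}.
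\end{equation}
This proves (a) for $V_z=\mathrm{span}\{e_\nu:|\nu|<m\}$.

For (b), let $U$ be the space of functions $w^mP$ on $\Dset$, with $P$ a polynomial of degree less than $m^2$. Its dimension is at most $m^{2d}$. Let $Z_z$ consist of $\dim U$ points that maximize the absolute determinant of the evaluation matrix of a basis of $U$. By Cramer's rule, the Lagrange functions of these points are bounded by $1$ on $\Dset$. If $h\in V_z$ then $h^m\in U$, so $\|h\|_\infty^m\le m^{2d}\max_{Z_z}|h|^m$. Since $m^{2/m}\le3$, we get $\|h\|_\infty\le3^d\max_{Z_z}|h|$. Together with (a), this gives (b).

For (c), split the matrix $[\sigma^{-2}\sqrt{c_ic_j}\,k(u_i,u_j)]_{i,j}$ as $K_1+K_2$, according to whether $|\nu|<m$ or not. Both parts are positive semidefinite. The first has rank at most $m^d$ and trace at most $zM_k^2/\sigma^2$, and $\tr K_2\le M_k^2/\sigma^2$ by \eqref{eq:tail}. Conclude with $\log\det(I+K_1+K_2)\le\log\det(I+K_1)+\tr K_2$.
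\end{proof}

We will combine (b) with a standard maximal inequality. If $(\xi_u)_{u\in Z_z}$ are sub-Gaussian with proxy $\tau^2$, with arbitrary dependence, then
\begin{equation}\label{eq:max}
\Big\|\max_{u\in Z_z}|\xi_u|\Big\|_{L^p}\le C\tau\sqrt{p+\llog z}\qquad(p\ge1).
\end{equation}
Indeed, for $q=p+\log|Z_z|$ the left side is at most $|Z_z|^{1/q}\max_u\|\xi_u\|_{L^q}\le C\tau\sqrt q$, and $\log|Z_z|\le C\llog z$.

For $n=2,4,8,\dots$, call $E_n=\{n,\dots,2n-1\}$ an \emph{epoch}. If $\alpha=1$, cut $E_n$ into consecutive \emph{blocks} of length $\lceil n^{3/4}\rceil$, the last one possibly shorter. If $\alpha\ne1$, let $E_n$ be a single block. Blocks appear only in the analysis.

Taken alone, the proxy $\sigma^2(t-s)^\alpha$ does not make $f_t-f_s$ small. The key point is that $f_s$ and $f_t$ are both close to the \emph{same} average of their common past.

\begin{lemma}[Drift within a block]\label{lem:drift}
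Let Assumptions~\ref{as:space} and~\ref{as:joint} hold. Let $t\in E_n$, and let $s$ be the first round of the block containing $t$. Then, for all $p\ge1$,
\[
\big\|\,\|f_t-f_s\|_\infty\big\|_{L^p}\le C\sqrt{\frac{p+\llog H_n}{H_n}} .
\]
\end{lemma}

\begin{proof}
If $\alpha>1$ or $n\le2^8$, then $H_n\le C$ and the bound $\|f_t-f_s\|_\infty\le2F$ suffices. Otherwise, set
\[
W=\sum_{r<s}(t-r)^{-\alpha},\qquad a_r=\frac{(t-r)^{-\alpha}}{W}\quad(r<s).
\]
The weights sum to one, so
\[
f_t(x)-f_s(x)=\sum_{r<s}a_rv_{r,s}(x)-\sum_{r<s}a_rv_{r,t}(x).
\]
By Assumption~\ref{as:joint} and $s-r\le t-r$, each sum has proxy $\sigma^2\sum_{r<s}a_r^2(t-r)^\alpha=\sigma^2/W$. By the Cauchy--Schwarz inequality, their difference has proxy $4\sigma^2/W$.

If $\alpha<1$, then $W\ge(n-1)(2n)^{-\alpha}\ge cH_n$. If $\alpha=1$ and $L=\lceil n^{3/4}\rceil$, then $t-s+1\le L$, and
\[
W=\sum_{j=t-s+1}^{t-1}\frac1j\ge\log\frac nL\ge\frac14\log n-\log2\ge\frac18\log n\ge cH_n .
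\]
Now apply Lemma~\ref{lem:approx}(b) with $z=H_n$ to $g=f_t-f_s$, whose norm is at most $2B$, and use \eqref{eq:max}.
\end{proof}

\section{The Share-Exp2 algorithm}

By Lemma~\ref{lem:drift}, one fixed action is nearly optimal throughout each block. It remains to compete with that action. We do so with a method that tolerates arbitrary fluctuations of $f_t$. The drift then enters the regret additively, without being multiplied by a confidence width, and this is what gives the exact rate.

\subsection{Algorithm overview}

Fix $0<\delta\le1$ and let $G=F+\sigma$. The algorithm restarts in each epoch $E_n$, with the following objects.

Let $\Xset\subset\Dset$ be an $(l/\sqrt n)$-net of $\Dset$, of size $K\le Cn^{d/2}$. Let the coordinates of $\phi:\Xset\to\R^{d_n}$ form a basis of the restriction of $V_n$ to $\Xset$. Thus $1\le d_n\le CD(n)$, and the vectors $\phi(x)$ span $\R^{d_n}$. For a distribution $p$ on $\Xset$, write $\Sigma(p)=\sum_xp(x)\phi(x)\phi(x)^\top$. By the theorem of \citet{kiefer}, there is a distribution $\pi$ with $\phi(x)^\top\Sigma(\pi)^{-1}\phi(x)\le d_n$ for all $x\in\Xset$. Finally, set
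\[
\Lambda=\log\frac{6Kn^3}{\delta},\qquad
\gamma=\min\Big\{\frac12,\sqrt{\frac{d_n\Lambda}{n}}\Big\},\qquad
\eta=\frac{\gamma}{Gd_n}.
\]
None of these depends on $\alpha$ or on the horizon.

\begin{algorithm}[ht]
\caption{Share-Exp2}\label{alg}
\begin{algorithmic}[1]
\Require Domain $\Dset$, kernel $k$, parameters $B,\sigma,\delta$
\State Play any $x_1\in\Dset$
\For{$n=2,4,8,\dots$}
\State Form $\Xset,\phi,\pi,\gamma,\eta$, and let $q_n$ be uniform on $\Xset$
\For{$t\in E_n$}
\State Draw $x_t$ from $p_t=(1-\gamma)q_t+\gamma\pi$ and observe $y_t$
\State $\kappa_t(x,x')\gets\phi(x)^\top\Sigma(p_t)^{-1}\phi(x')$, \quad $b_t(x)\gets2\eta G^2\kappa_t(x,x)$
\State $\tilde f_t(x)\gets\kappa_t(x,x_t)y_t+b_t(x)$, \quad $W_t\gets\sum_xq_t(x)e^{\eta\tilde f_t(x)}$
\State $q_{t+1}(x)\gets(1-1/n)\,q_t(x)e^{\eta\tilde f_t(x)}/W_t+1/(nK)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret guarantees}

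We first bound the regret against a fixed action on every interval. No temporal assumption is used here.

\begin{proposition}[Regret on intervals]\label{prop:interval}
Under Assumption~\ref{as:space}, with probability at least $1-\delta/(2n)$, for all intervals $I\subset E_n$ and all $x\in\Dset$,
\begin{equation}\label{eq:interval}
\sum_{t\in I}\big(f_t(x)-f_t(x_t)\big)\le25\,G\sqrt{nd_n\Lambda}\le C\sqrt{nD(n)\log(n/\delta)} .
\end{equation}
\end{proposition}

\begin{proof}
Condition on the whole sequence $(f_t)$, and let $\E_t$ denote expectation given the rounds before $t$. Write $\langle q,h\rangle=\sum_{x\in\Xset}q(x)h(x)$ and $Q=G\sqrt{nd_n\Lambda}$. If $n\le4d_n\Lambda$, the left side of \eqref{eq:interval} is at most $2Fn\le4Q$. So assume $n>4d_n\Lambda$. Then $\gamma=\sqrt{d_n\Lambda/n}$ and
\[
\Lambda/\eta=n\eta G^2d_n=n\gamma G=Q .
\]

\paragraph{The estimator.}
Since $\Sigma(p_t)\succeq\gamma\Sigma(\pi)$, we have $|\kappa_t|\le d_n/\gamma=1/(\eta G)$. Also $\E_t\kappa_t(x,x_t)^2=\kappa_t(x,x)$ and $\sum_xp_t(x)\kappa_t(x,x)=d_n$. As $q_t\le2p_t$,
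\begin{equation}\label{eq:bonus}
0\le b_t\le2G,\qquad\langle q_t,b_t\rangle\le4\eta G^2d_n .
\end{equation}
Every $h\in V_n$ satisfies $\E_t[\kappa_t(x,x_t)h(x_t)]=h(x)$ on $\Xset$. By Lemma~\ref{lem:approx}(a),
\[
\big|\E_t[\kappa_t(x,x_t)f_t(x_t)]-f_t(x)\big|\le\vartheta:=\Big(1+\frac{d_n}{\gamma}\Big)\frac Fn,
\qquad n\vartheta\le2Q .
\]
Let $a=\pm\eta\kappa_t(x,x_t)$, so that $|a|G\le1$. Given $x_t$, the mean of $e^{ay_t}$ is $e^u$ with $u=af_t(x_t)+a^2\sigma^2/2$. Here $|u|\le|a|G\le1$, so $e^u\le1+u+u^2\le1+af_t(x_t)+2a^2G^2$. Averaging over $x_t$ yields
\begin{equation}\label{eq:mgf}
\E_t\exp\big(\pm\eta\kappa_t(x,x_t)y_t\big)\le\exp\big(\eta(\pm f_t(x)+\vartheta+b_t(x))\big).
\end{equation}
With the minus sign, \eqref{eq:mgf} says that $\E_t\exp(\eta(f_t(x)-\tilde f_t(x)-\vartheta))\le1$. With the plus sign, it gives
\[
\log\E_tW_t\le\eta\vartheta+\log\big\langle q_t,e^{\eta(f_t+2b_t)}\big\rangle
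\le\eta\big(\vartheta+\langle q_t,f_t\rangle+13\eta G^2d_n\big).
\]
The last step uses \eqref{eq:bonus} and Hoeffding's lemma for $f_t+2b_t\in[-G,5G]$.

\paragraph{Concentration.}
Fix $I$ and $x\in\Xset$. Each of the following inequalities fails with probability at most $e^{-\Lambda}$:
\begin{align}
\sum_{t\in I}f_t(x)&\le\sum_{t\in I}\tilde f_t(x)+n\vartheta+\Lambda/\eta,\label{eq:c1}\\
\frac1\eta\sum_{t\in I}\log W_t&\le\sum_{t\in I}\langle q_t,f_t\rangle+n\vartheta+13n\eta G^2d_n+\Lambda/\eta,\label{eq:c2}\\
\sum_{t\in I}\langle p_t,f_t\rangle&\le\sum_{t\in I}f_t(x_t)+F\sqrt{2n\Lambda}.\label{eq:c3}
\end{align}
For the first two, apply Markov's inequality to the supermartingales given by the two moment bounds above. The third is the Azuma--Hoeffding inequality. There are at most $(K+2)n^2\le3Kn^2$ such inequalities, so all hold with probability at least $1-\delta/(2n)$.

\paragraph{The weights.}
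At the start of $I$, the weight of $x$ is at least $1/(nK)$. After the last update of $I$ it is at most $1$. Each update multiplies it by at least $(1-1/n)e^{\eta\tilde f_t(x)}/W_t$, and $(1-1/n)^n\ge1/4$. Since $\log(4nK)\le\Lambda$,
\begin{equation}\label{eq:c4}
\sum_{t\in I}\tilde f_t(x)\le\frac1\eta\sum_{t\in I}\log W_t+\Lambda/\eta .
\end{equation}
Now chain \eqref{eq:c1}, \eqref{eq:c4}, \eqref{eq:c2}, the bound $\langle q_t-p_t,f_t\rangle\le2\gamma F$, and \eqref{eq:c3}. The error terms are at most $3Q$, $Q$, $16Q$, $2Q$ and $2Q$. Replacing $x\in\Dset$ by its nearest point in $\Xset$ costs at most $F\sqrt n\le Q$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Regret of Share-Exp2]\label{thm:main}
Let Assumption~\ref{as:space} hold, and let $\alpha\ge0$ and $0<\delta\le1$. Algorithm~\ref{alg} makes no additional query and has the following guarantees.
\begin{enumerate}
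\item[(i)] Under Assumption~\ref{as:indep}, with probability at least $1-\delta$, for all $T\ge2$,
\[
R_T\le C\sqrt{T\,D(T)\log(T/\delta)} .
\]
\item[(ii)] Under Assumption~\ref{as:joint}, for each $T\ge2$, with probability at least $1-\delta$,
\[
R_T\le C\sqrt{T\,D(T)\log(T/\delta)}+CT\sqrt{\frac{\llog H_T+\log(1/\delta)}{H_T}} .
\]
If moreover $\alpha>0$ and $\delta=1/2$, then $\E R_T\le CT\sqrt{\llog(H_T)/H_T}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal E$ be the event that \eqref{eq:interval} holds in every epoch. It has probability at least $1-\delta/2$. Below, $n$ ranges over powers of two, so that $\sum_{n\le T}\sqrt n\le4\sqrt T$.

(i) The first three rounds cost at most $6F$. By Proposition~\ref{prop:rigid}, $x_3^*$ is optimal in all later rounds. On $\mathcal E$, apply \eqref{eq:interval} with $x=x_3^*$ and $I=E_n\cap[1,T]$, and sum over $4\le n\le T$.

(ii) For $t\ge2$, let $s(t)$ be the first round of the block of $t$. Then $f_t(x_t^*)-f_t(x_{s(t)}^*)\le2\|f_t-f_{s(t)}\|_\infty$. Hence $R_T\le2F+X+2Y$, where
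\[
X=\sum_{t=2}^T\big(f_t(x_{s(t)}^*)-f_t(x_t)\big),\qquad Y=\sum_{t=2}^T\|f_t-f_{s(t)}\|_\infty .
\]
On $\mathcal E$ we bound $X$ by applying \eqref{eq:interval} to each block, intersected with $[1,T]$. If $\alpha\ne1$, this gives $X\le C\sqrt{TD(T)\log(T/\delta)}$. If $\alpha=1$, the epoch $E_n$ has at most $2n^{1/4}$ blocks and $H_T\le1+\log T$, so
\[
X\le CT^{3/4}\sqrt{D(T)\log(T/\delta)}\le CT\sqrt{\frac{1+\log(1/\delta)}{H_T}} .
\]
For $Y$, Lemma~\ref{lem:drift}, Minkowski's inequality and $n/H_n\le T/H_T$ give
\[
\|Y\|_{L^p}\le C\sqrt{p+\llog H_T}\sum_{n\le T}\frac{n}{\sqrt{H_n}}\le CT\sqrt{\frac{p+\llog H_T}{H_T}} .
\]
Take $p=1+\log(2/\delta)$. By Markov's inequality, $Y\le e\|Y\|_{L^p}$ except with probability at most $e^{-p}\le\delta/2$. This proves the high-probability bound.

For the expectation, take $p=1$. A failure of \eqref{eq:interval} in $E_n$ adds at most $2Fn\cdot\delta/(2n)\le F$ to $\E X$, so all failures add at most $F\log_2T$. When $\alpha>0$, both this term and $\sqrt{TD(T)\log(2T)}$ are at most $CT/\sqrt{H_T}$.
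\end{proof}

The last paragraph of the proof also turns (i) into the bound $\E R_T\le C\sqrt{T\Gamma(T)}$ for $\delta=1/2$.

\begin{remark}[Comparison with W-SparQ-GP-UCB]
Part~(i) has the same hypotheses as \eqref{eq:source}. It removes the factor $T^{3\tilde\alpha/2}$, all additional queries, and the need to know $\alpha$. Given Proposition~\ref{prop:rigid}, a good stationary algorithm would also achieve this. Part~(ii) does not reduce to the stationary case. For $\alpha<1$, it lowers the exponent $(1+3\alpha)/2$ of the query-free bound in \citet[Proposition~4]{mbs} to $(1+\alpha)/2$, under a weaker assumption.
\end{remark}

\citet[Example~3]{mbs} motivate their model by a random walk. Its increments $v_{s,t}$ overlap, so they are not independent in $s$. Our algorithm needs no additional queries in this case either.

\begin{corollary}[Martingale drift]
If $(f_t)$ is a martingale satisfying Assumption~\ref{as:space}, then Algorithm~\ref{alg} with $\delta=1/2$ has $\E R_T\le CT^{3/4}\sqrt{\Gamma(T)}$.
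\end{corollary}

\begin{proof}
Use blocks of length $\lceil n^{3/4}\rceil$, so that $\E X\le CT^{3/4}\sqrt{\Gamma(T)}$ as above. Let $\Phi_t=\E\max f_t\in[-F,F]$. For $s\le t$ we have $\E f_t(x_s^*)=\Phi_s$, so $(\Phi_t)$ is nondecreasing and $\E R_T\le2F+\E X+\sum_{t=2}^T(\Phi_t-\Phi_{s(t)})$. By telescoping over blocks, $E_n$ contributes at most $2F\lceil n^{3/4}\rceil$ to the last sum.
\end{proof}

\subsection{Computational complexity}

Each epoch requires one optimal design, which is a convex program. A round of $E_n$ then takes $\mathcal O(Kd_n^2)=\mathcal O(n^{d/2}\log^{2d}n)$ operations. Past observations need not be stored.

\section{Lower bounds and the number of additional queries}\label{sec:lower}

We first show that Theorem~\ref{thm:main}(ii) cannot be improved, whatever the number of additional queries. We then turn to two settings in which queries reduce the regret. As in \citet[Section~5]{mbs}, queries may be placed anywhere in $\Dset$.

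\subsection{Queries made after acting}

Following \citet{scarlett}, we hide a bump at a random place. Our bumps are built from Chebyshev interpolation polynomials. A bump that rarely covers any given point has a small sub-Gaussian proxy there, which is the source of the iterated logarithm.

\begin{lemma}[Random bump]\label{lem:bump}
There is a constant $a_0\ge1$ such that, for every $z\ge1$, some random function $\Psi_z\in\Hk$ satisfies
\[
\|\Psi_z\|_{\Hk}\le Cz^{1/4},\qquad\|\Psi_z\|_\infty\le a_0,\qquad\E\max_{\Dset}\Psi_z\ge\tfrac12 ,
\]
and, for each $x\in\Dset$, $\Psi_z(x)$ has variance at most $C/D(z)$ and is sub-Gaussian with proxy $C/\llog z$.
\end{lemma}

\begin{proof}
Let $m\ge2$, let $\mathsf T_r$ be the Chebyshev polynomials, and for $1\le i\le m$ put
\[
\xi_i=\cos\frac{(2i-1)\pi}{2m},\qquad
P_i(u)=\frac1m\Big(1+2\sum_{r=1}^{m-1}\mathsf T_r(\xi_i)\mathsf T_r(u)\Big).
\]
By orthogonality of the discrete cosine transform, $P_i(\xi_j)=\mathbf 1\{i=j\}$ and, on $[-1,1]$,
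\[
\sum_iP_i(u)^2=\frac1m\Big(1+2\sum_{r=1}^{m-1}\mathsf T_r(u)^2\Big)\le2 .
\]
Consider the indices $j\in\{1,\dots,m\}^d$ for which $u_j=\rho(\xi_{j_1},\dots,\xi_{j_d})$ lies in $\Dset$, and let $M$ be their number. The domain contains a cube, and the $\xi_i$ leave no gap longer than $\pi/m$ in $[-1,1]$. So $M\ge\max\{2,cm^d\}$ once $m$ is at least a constant $m_0\ge2$. For these indices define
\[
\psi_j(x)=\frac{w(x)}{w(u_j)}\prod_{a=1}^dP_{j_a}(x^{(a)}/\rho),
\]
where $x^{(a)}$ is the $a$-th coordinate of $x$ and $w$ is as in \eqref{eq:basis}. Then $\psi_j(u_i)=\mathbf 1\{i=j\}$, and $\sum_j\psi_j^2\le a_0^2:=2^de^{d\rho^2/l^2}$ on $\Dset$.

By the Chebyshev recurrence, the absolute values of the coefficients of $\mathsf T_r$ sum to at most $3^r$. Those of $P_i$ therefore sum to at most $2\cdot3^m$. By \eqref{eq:basis}, the function $w(x)(x/\rho)^\nu$ has norm at most $(l/\rho)^{|\nu|}\sqrt{\nu!}/M_k$. Only multi-indices with all entries below $m$ occur, so $\|\psi_j\|_{\Hk}\le e^{C_1m\log m}$ for a constant $C_1\ge1$. Choose
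\[
m=\max\Big\{m_0,\Big\lfloor\frac{\log(z+e^e)}{4C_1\llog z}\Big\rfloor\Big\}.
\]
If $m>m_0$, then $\log m\le\llog z$. In all cases $\|\psi_j\|_{\Hk}\le Cz^{1/4}$ and $M\ge\max\{2,cD(z)\}$. Since $\log D(z)\ge\frac12\llog z$, also $\log M\ge c\llog z$.

Let $\Psi_z=\zeta\psi_J$, with a uniform sign $\zeta$ and an independent uniform index $J$. Its maximum is at least $1$ if $\zeta=1$, and at least $0$ otherwise, because $M\ge2$. The variance of $\Psi_z(x)$ is at most $a_0^2/M$. Finally, $\sum_j\psi_j(x)^{2i}\le a_0^{2i}$, $(2i)!\ge2^i(i!)^2$ and $M\ge(\log M)^i/i!$ for all $i\ge1$. Therefore
\[
\E e^{\lambda\Psi_z(x)}\le1+\sum_{i\ge1}\frac{(\lambda a_0)^{2i}}{M\,(2i)!}
\le\sum_{i\ge0}\frac1{i!}\Big(\frac{\lambda^2a_0^2}{2\log M}\Big)^i
=\exp\Big(\frac{\lambda^2a_0^2}{2\log M}\Big).\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound for any number of queries]\label{thm:lower}
For every $\alpha\ge0$ there is a process satisfying Assumptions~\ref{as:space} and~\ref{as:joint} on which every algorithm has
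\[
\E R_T\ge cT\sqrt{\llog(H_T)/H_T}\qquad\text{for all }T\ge1 .
\]
This holds even if the whole function $f_t$ is revealed as soon as $x_t$ is chosen.
\end{theorem}

\begin{proof}
Draw the $f_t$ independently, with $f_t$ distributed as $\varepsilon_t\Psi_{H_t}$ and $\varepsilon_t=c\sqrt{\llog(H_t)/H_t}$. For $c$ small, Lemma~\ref{lem:bump} gives $\|f_t\|_{\Hk}\le B$ and shows that $f_t(x)$ has proxy $\sigma^2/(2H_t)$. By Example~\ref{ex:indep}, Assumption~\ref{as:joint} holds. The action $x_t$ is independent of $f_t$, so $\E f_t(x_t)=0$. Thus $\E r_t\ge\varepsilon_t/2\ge\varepsilon_T/2$ for all $t\le T$.
\end{proof}

\subsection{Queries made before acting}

Theorem~\ref{thm:lower} uses the fact that queries arrive too late to reveal $f_t$. Suppose now that the learner may also query $f_t$, adaptively, before choosing $x_t$. It has a total budget of $N$ queries, which it may allocate adaptively over the rounds. From now on it may know $T$, $N$ and $\alpha$.

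The next lemma is a change-of-measure argument in the manner of \citet{scarlett}, with a truncation to allow a random budget.

\begin{lemma}[Cost of finding the bump]\label{lem:info}
There is a constant $c_0>0$ with the following property. Let $z\ge1$, $0<\varepsilon\le c_0\sqrt{D(z)/z}$ and $f=\varepsilon\Psi_z$. Then $\|f\|_{\Hk}\le B$. Consider a procedure that makes a bounded number of measurements $f(u_i)+\mathcal N(0,\sigma^2/c_i)$, with fresh noise, and outputs $\hat x\in\Dset$. The points $u_i$, the precisions $c_i$, the stopping rule and $\hat x$ may depend on earlier results and on randomness independent of $f$. If $\E\sum_ic_i\le2z$, then
\[
\E\big[\max f-f(\hat x)\big]\ge\varepsilon/4 .
\]
\end{lemma}

\begin{proof}
The norm bound holds for small $c_0$ because $\sqrt{D(z)}\,z^{-1/4}$ is bounded. Modify the procedure so that it stops, and outputs a fixed point, just before the total precision would exceed $32a_0z$. By Markov's inequality this happens with probability at most $1/(16a_0)$. As $|f|\le\varepsilon a_0$, it changes $\E f(\hat x)$ by at most $\varepsilon/8$.

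Let $\mathbb P_g$ be the law of the modified procedure when the function is $g$. By the chain rule,
\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_g)=\frac1{2\sigma^2}\,\E_0\sum_ic_i\,g(u_i)^2 .
\]
Average over $g$ distributed as $f$. By Lemma~\ref{lem:bump}, the average divergence is at most $C\varepsilon^2z/D(z)\le Cc_0^2$, and the average of $\E_0g(\hat x)$ is zero. Pinsker's and Jensen's inequalities give $\E f(\hat x)\le2\varepsilon a_0\sqrt{Cc_0^2/2}$ for the modified procedure. This is at most $\varepsilon/8$ for $c_0$ small. Since $\E\max f\ge\varepsilon/2$, the claim follows.
\end{proof}

\begin{remark}
A constant process satisfies Assumption~\ref{as:indep}. Applying Lemma~\ref{lem:info} to each round of such a process, with $z=T+N$, gives $\E R_T\ge c\sqrt{TD(T)}$ whenever $N\le T$. This is the known stationary lower bound \citep{ma}. So the rate in Theorem~\ref{thm:main}(i) is optimal up to a factor $\sqrt{\log T}$.
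\end{remark}

For the upper bounds we use a \emph{plug-in rule}. Suppose that we have estimates $\hat y_u=f_t(u)+\xi_u$ for $u\in Z_z$, with each $\xi_u$ sub-Gaussian with proxy $\tau^2$. Choose $\hat f$ minimizing $\max_{u\in Z_z}|\hat f(u)-\hat y_u|$ subject to $\|\hat f\|_{\Hk}\le B$, and play a maximizer of $\hat f$. Then $\max_{Z_z}|\hat f-f_t|\le2\max_u|\xi_u|$. By Lemma~\ref{lem:approx}(b) and \eqref{eq:max},
\begin{equation}\label{eq:plugin}
\E r_t\le2\,\E\|\hat f-f_t\|_\infty\le C\tau\sqrt{\llog z}+C/z .
\end{equation}

\begin{theorem}[Queries before acting]\label{thm:ahead}
Let $\alpha>0$, $T\ge2$, $N\ge0$ and $z=H_T+N/T$. Under Assumptions~\ref{as:space} and~\ref{as:joint}, with $N$ queries that may precede the action, the minimax expected regret $\mathcal R$ satisfies
\[
\frac{cT}{\sqrt z}\le cT\min\Big\{\sqrt{\frac{\llog H_T}{H_T}},\sqrt{\frac{D(z)}{z}}\Big\}\le\mathcal R\le\frac{CT\,\Gamma(z)}{\sqrt z}.
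\]
\end{theorem}

\begin{proof}
Let $\varepsilon$ be a small constant times the minimum in the statement. Take $f_1,\dots,f_T$ to be independent copies of $\varepsilon\Psi_z$, and $f_t=0$ for $t>T$. Since $z\ge H_T$, each $f_t(x)$ has proxy $\sigma^2/(2H_T)$. By Example~\ref{ex:indep} and Lemma~\ref{lem:info}, both assumptions hold. In at least half of the rounds, the expected number of queries is at most $2N/T\le2z$. Everything observed before round $t$ is independent of $f_t$. So Lemma~\ref{lem:info} gives $\E r_t\ge\varepsilon/4$ in each of these rounds.

For the upper bound, if $N/T\le H_T$, use Theorem~\ref{thm:main}(ii). Otherwise $N/T>z/2$. If also $N/T<|Z_z|$, then $z\le CD(z)^2$, and $R_T\le2FT$ suffices. In the remaining case, query each point of $Z_z$ exactly $\lfloor N/(T|Z_z|)\rfloor\ge z/(4|Z_z|)$ times per round. The sample means have errors with proxy $CD(z)^2/z$, and \eqref{eq:plugin} gives the claim.
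\end{proof}

\subsection{The heteroscedastic regression model}

The calculations of \citet{mbs} use Assumption~\ref{as:indep} through a regression model: at time $t$, past data are treated as noisy measurements of $f_t$. One may prefer to take this model as the hypothesis and to assume nothing about the evolution of $f_t$. We formalize it so that the usual confidence bounds apply.

\begin{definition}[Regression model]\label{def:regression}
Let $(f_t)$ satisfy Assumption~\ref{as:space}, and let $\omega_j=1/(1+j^\alpha)$. Number all evaluations, main and additional, in chronological order, the $i$-th being made at $u_i$ in round $s_i$. Before choosing $x_t$, the learner reads
\[
y_{i,t}=f_t(u_i)+\epsilon_{i,t}\qquad\text{for all $i$ with }s_i<t .
\]
For each fixed $t$ there is a filtration $(\mathcal F_i)_{i\ge0}$ such that $f_t$ is $\mathcal F_0$-measurable, $(u_i,s_i)$ is $\mathcal F_{i-1}$-measurable, and $\epsilon_{i,t}$ is $\mathcal F_i$-measurable and, given $\mathcal F_{i-1}$, sub-Gaussian with proxy $\sigma^2/\omega_{t-s_i}$.
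\end{definition}

The readings are allowed to depend on $t$. The upper bounds below cover in particular readings that do not. The lower bound uses this freedom, so that the errors can be independent Gaussians of full variance at every time, as they are taken to be in \citet[Section~5]{mbs}.

Without additional queries, the posterior mean and variance before round $t$ are
\[
\mu_t=\sigma^{-2}A_t^{-1}\sum_{s<t}\omega_{t-s}\,y_{s,t}\,\varphi(x_s),\qquad
\sigma_t^2(x)=\langle\varphi(x),A_t^{-1}\varphi(x)\rangle_{\Hk},
\]
where $A_t=I+\sigma^{-2}\sum_{s<t}\omega_{t-s}\,\varphi(x_s)\otimes\varphi(x_s)$. We use the self-normalized inequality (\citealp{abbasi}; in heteroscedastic form, \citealp[Lemma~7]{kirschner}). For each fixed $t$, it states that with probability at least $1-\delta$, for all $x$,
\begin{equation}\label{eq:conf}
|\mu_t(x)-f_t(x)|\le\beta_t\sigma_t(x),\qquad\beta_t=B+\sqrt{\log\det A_t+2\log(1/\delta)} .
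\end{equation}
GP-UCB plays a maximizer of $\mu_t+\beta_t\sigma_t$. To bound its posterior variances, we write the weights $\omega_j$ as a mixture of sliding windows. This replaces logarithms of $T$ by logarithms of $H_T$, which is essential at $\alpha=1$.

\begin{proposition}[Regret of GP-UCB]\label{prop:ucb}
In the regression model, GP-UCB with $\delta=1/(2H_T)$ and no additional query has
\[
\E R_T\le CT\,\Gamma(H_T)/\sqrt{H_T}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:approx}(c), $\beta_t\le C\sqrt{\Gamma(H_T)}$. When \eqref{eq:conf} holds, $r_t\le2\beta_t\sigma_t(x_t)$. Hence
\[
\E R_T\le C\sqrt{T\,\Gamma(H_T)}\;\E\Big(\sum_{t\le T}\sigma_t^2(x_t)\Big)^{1/2}+\frac{FT}{H_T},
\]
and it suffices to show that $\sum_{t\le T}\sigma_t^2(x_t)\le CT\,\Gamma(H_T)/H_T$ for every sequence of actions.

Let $S=\sum_{j\le T}\omega_j\in[H_T/2,H_T]$. Put $\lambda_L=L(\omega_L-\omega_{L+1})/S$ for $L<T$, and $\lambda_T=T\omega_T/S$. These numbers are nonnegative, and
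\[
\sum_{L=1}^T\lambda_L=1,\qquad\omega_j=\sum_{L=j}^T\lambda_L\frac SL,\qquad\sum_{L=1}^T\frac{\lambda_L}{L}=\frac1{2S}.
\]
Therefore $A_t=\sum_L\lambda_LA_t^L$, where
\[
A_t^L=I+a_L\sum_{s:\,1\le t-s\le L}\varphi(x_s)\otimes\varphi(x_s),\qquad a_L=\frac{S}{\sigma^2L}.
\]
The map $A\mapsto\langle g,A^{-1}g\rangle$ is convex and decreasing on positive definite operators. Cut $\{1,\dots,T\}$ into at most $2T/L$ intervals of length at most $L$. Let $\tilde A_t^L\preceq A_t^L$ keep only the rounds $s<t$ in the interval of $t$, and let $\nu_t^L=\langle\varphi(x_t),(\tilde A_t^L)^{-1}\varphi(x_t)\rangle_{\Hk}\le M_k^2$. Then
\[
\sigma_t^2(x_t)\le\sum_L\lambda_L\nu_t^L .
\]
On one interval, $\sum_t\log(1+a_L\nu_t^L)$ telescopes to a log-determinant of total weight at most $S$. By Lemma~\ref{lem:approx}(c), it is at most $C\Gamma(H_T)$. From $\log(1+u)\ge u/(1+u)$ we get $\nu_t^L\le(a_L^{-1}+M_k^2)\log(1+a_L\nu_t^L)$. Summing over the intervals,
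\[
\sum_{t\le T}\nu_t^L\le CT\,\Gamma(H_T)\Big(\frac1S+\frac1L\Big).
\]
Averaging with the weights $\lambda_L$ completes the proof.
\end{proof}

\begin{theorem}[Trade-off in the regression model]\label{thm:regression}
Let $\alpha\ge0$, $T\ge2$, $N\ge0$ and $z=(1+N/T)H_T$. In the regression model with $N$ additional queries, the minimax expected regret $\mathcal R$ satisfies
\[
cT\sqrt{\frac{D(z)}{z}}\le\mathcal R\le2F+\frac{CT\,D(z)\Gamma(z)}{\sqrt z}.
\]
\end{theorem}

\begin{proof}
Let the $f_t$ be independent copies of $\varepsilon\Psi_z$, with $\varepsilon=c_0\sqrt{D(z)/z}$. Let the $\epsilon_{i,t}$ be fresh Gaussians of variance $\sigma^2/\omega_{t-s_i}$. This is an instance of Definition~\ref{def:regression}. The only information on $f_t$ available before acting consists of the readings $y_{i,t}$, whose total precision is $S_t=\sum_{i:s_i<t}\omega_{t-s_i}$. Each evaluation contributes at most $H_T$ to $\sum_{t\le T}S_t$, so this sum is at most $(T+N)H_T=Tz$. Hence $\E S_t\le2z$ in at least half of the rounds. In each of them, Lemma~\ref{lem:info} gives $\E r_t\ge\varepsilon/4$.

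For the upper bound, suppose first that $N/T<|Z_z|$. Then $z\ge H_T\ge cz/D(z)^2$, and Proposition~\ref{prop:ucb} gives the claim. Otherwise, in every round query each point of $Z_z$ exactly $b=\lfloor N/(T|Z_z|)\rfloor\ge(1+N/T)/(4|Z_z|)$ times. For $t\ge2$, estimate $f_t(u)$ by averaging the readings of these queries at $u$, with weights $\omega_{t-s_i}$. Since $H_{t-1}\ge(t-1)H_T/T$, the error has proxy
\[
\frac{\sigma^2}{b\sum_{j<t}\omega_j}\le\frac{2\sigma^2}{bH_{t-1}}\le\frac{CD(z)^2}{z}\cdot\frac{T}{t-1}.
\]
Summing \eqref{eq:plugin} over $2\le t\le T$ gives $\E R_T\le2F+CT\,\Gamma(z)/\sqrt z$.
\end{proof}

\begin{corollary}[Number of queries needed]
In the setting of Theorem~\ref{thm:ahead} or of Theorem~\ref{thm:regression}, with budget $N_T$ at horizon $T$, the minimax regret is $o(T)$ if and only if $\alpha\le1$ or $N_T/T\to\infty$.
\end{corollary}

\begin{proof}
In both theorems, $\mathcal R/T\to0$ exactly when $z\to\infty$. Also $H_T\to\infty$ exactly when $\alpha\le1$.
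\end{proof}

\paragraph{Discussion.}
\citet[Proposition~7 and Theorem~18]{mbs} state lower bounds of order $T^{(1+\alpha)/2}$ for $\alpha<1$ without queries, and of order $T$ for $\alpha\ge1$ with $\mathcal O(T^{\alpha/(\alpha+1)})$ queries. For $\alpha>0$, Theorem~\ref{thm:main}(i) shows that these cannot hold under Assumptions~\ref{as:space} and~\ref{as:indep}. Their proofs take place in the regression model, with a noise that no process satisfying those assumptions can generate.

In the regression model, Theorem~\ref{thm:regression} confirms their exponent for $\alpha<1$ and shows that it is attained. For $\alpha>1$, it extends their linear lower bound to all budgets $N_T=\mathcal O(T)$. So the guarantee \eqref{eq:source} does not carry over to that model. At $\alpha=1$ the regret is not linear: the harmonic series diverges, and no additional query is needed.

\section{Conclusion}

Under the original uncertainty injection assumptions, regret $\tilde{\mathcal O}(\sqrt T)$ is attainable for every $\alpha$ without additional queries, because the objective is eventually constant. Under the joint sub-Gaussian assumption, the same algorithm attains the minimax rate $T\sqrt{\llog(H_T)/H_T}$ for all $\alpha>0$. In the two settings where queries help, a superlinear number of them is needed to gain more than logarithmic factors. The logarithmic gaps in Theorems~\ref{thm:ahead} and~\ref{thm:regression} remain open, as does the extension to Mat\'ern kernels.

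\end{document}
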